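# Reading the Extreme Value Index off the Flattest Part of a Weighted Least Squares Plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-bias estimators of a positive extreme value index are often used by plotting them against the number $k$ of top order statistics and reading off the flattest part of the graph. We analyse this practice for the weighted least squares estimator with weights $(1-j/(k+1))^m$. When flatness alone selects both $k$ and the second-order parameter, the estimate attains the third-order rate of an oracle who knows that parameter, and we find its limit law. The limit has stretched exponential tails, caused by false plateaus, and these tails become heavier as the weight makes the graph smoother. The limiting probability that the error exceeds $x$ times the thickness of the plateau is $\exp\{-(\Lambda+o(1))x^{1/(m+1)}\}$, with an explicit constant $\Lambda$. A simple penalty keeps the rate and gives tails that are lighter than exponential for every $m$.

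## 1. Introduction

Estimates of high quantiles and small exceedance probabilities of a heavy-tailed distribution $F$ depend on its extreme value index (EVI) $\gamma>0$. The index is defined by $U(x):=F^{\leftarrow}(1-1/x)=x^{\gamma}\ell(x)$, with $\ell$ slowly varying. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$, and put

$$Z_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}}.$$

The Hill (1975) estimator $\hat\gamma^H_k$ is the mean of $Z_1,\dots,Z_k$. Its leading bias can be removed by regressing $Z_j$ on $(j/(k+1))^{-\rho}$, where $\rho<0$ is the second-order parameter, and taking the intercept (Feuerverger and Hall, 1999; Beirlant et al., 1999, 2002).

Ocran, Minkah and Doku-Amponsah (2021) fit this regression with the weights $1-j/(k+1)$. They select $\rho$ by the minimum variance method of Buitendag et al. (2019), and they look for a stretch on which the graph of the estimates is smooth and nearly horizontal. Because their weight vanishes at the threshold, each new observation enters gradually, and the graph is smoother than that of ordinary least squares. We ask how accurate the level of the flattest stretch is, and whether the extra smoothness makes it more reliable.

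Several authors have automated the search for a stable stretch. Berning (2015) uses a measure of instability to choose the threshold and to estimate $\rho$. Beirlant et al. (2018) choose nuisance parameters by minimising the variance of the graph. Belzile and Davison (2026) give a recent survey. The same idea underlies the minimum volatility method of Politis et al. (1999) and the quasi-optimality criterion in inverse problems, for which Bauer and Reiß (2008) prove oracle inequalities in a Bayesian sequence model.

The theory of threshold selection for the EVI mostly concerns other rules. Drees and Kaufmann (1998), Danielsson et al. (2001), Boucheron and Thomas (2015) and Lederer et al. (2025) tune the Hill estimator, whose best rate is $n^{-|\rho|/(1+2|\rho|)}$. Gomes et al. (2012) propose a bootstrap for reduced-bias estimators, with external estimates of the second-order parameters. The closest limit theorem is that of Drees et al. (2020), for the Kolmogorov–Smirnov rule under an exact Pareto law. It assumes that the limit criterion has a unique minimiser, and the heavy tails of its limit are observed by simulation.

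The present study adds to this work in two ways.

i. We obtain the limit law of the plateau estimate when $k$ and $\rho$ are both selected by flatness. The rate is the faster third-order one, no pilot estimate is needed, and uniqueness of the limiting minimiser is proved.

ii. We determine the tails of this law and their dependence on the weight function.

To our knowledge, both results are new, as are their counterparts for the Hill plot.

Section 2 defines the estimator and contains the theorems and proofs. Section 3 evaluates the results for the Burr and Fréchet distributions, and Section 4 concludes.

## 2. Materials and Methods

### 2.1 The plateau estimator

Fix a real number $m\ge0$ and write $u_j=j/(k+1)$. For $r>0$ and $k\ge2$, let $\hat\gamma_k(r)$ be the value of $g$ at the minimum over $(g,b)$ of

$$\sum_{j=1}^k(1-u_j)^m\,(Z_j-g-b\,u_j^{\,r})^2 .$$

Here $r$ is a working value of $-\rho$. The choice $m=0$ gives least squares (LS), and $m=1$ gives the weighted least squares (WLS) estimator of Ocran et al.

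Let $\bar\gamma_k(r)$ and $\mathrm{sd}_k(r)$ be the mean and the standard deviation (with divisor $k$) of the values $\hat\gamma_j(r)$, $k<j\le2k$. For a fixed $\nu\ge0$, let $(\hat k,\hat r)$ be a measurable minimiser of

$$\mathrm{sd}_k(r)+\nu\,\hat\gamma^H_{\lfloor\sqrt n\rfloor}\,k^{-1/2},\qquad \ell_n\le k\le N_n,\quad r\in\mathcal R. \tag{1}$$

The *plateau estimator* is $\hat\gamma=\bar\gamma_{\hat k}(\hat r)$, and the *thickness* of the plateau is $\hat M=\mathrm{sd}_{\hat k}(\hat r)$. Our main interest is in $\nu=0$, where the rule selects the flattest window.

**Assumption (H).** There are constants $c_0$, $b_1$, $b_2\ne0$ and $0<r_0<q$ such that, as $x\to\infty$,

$$\log U(x)=\gamma\log x+c_0-\frac{b_1}{r_0}x^{-r_0}-\frac{b_2}{q}x^{-q}(1+o(1)).$$

We treat two cases together.

* **Case A (joint selection).** Here $b_1\neq0$, so that $\rho=-r_0$. The set $\mathcal R\subset(0,\infty)$ is a compact interval with $r_0$ in its interior.
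* **Case B (a single plot).** Here $b_1=0$, so that (H) is the usual second-order Hall condition with $\rho=-q$. Either $\mathcal R=\{r\}$ with $r\ne q$, or $\hat\gamma_k(r)$ is replaced by the Hill estimator.

#### 2.1.1 Properties of the plateau estimator

Define the kernel $K_r(u)=(1-u)^m(a_r-a_r'u^r)$ on $[0,1]$ by the conditions $\beta_r(0)=1$ and $\beta_r(r)=0$, where

$$\beta_r(p)=\int_0^1K_r(u)u^p\,du,\qquad p>-1 .$$

The following elementary properties will be used throughout.

**Lemma 1.**

(i) $0<a_r<a_r'$. The number $\beta_r(p)$ has the sign of $r-p$, and $\beta_r'(r)<0$.

(ii) $\hat\gamma_k(r)=\sum_{j\le k}\{k^{-1}K_r(u_j)+O(k^{-2})\}Z_j$, uniformly in $j$ and $r\in\mathcal R$.

*Proof.* (i) Since $\beta_r(r)=0$, the monotone function $a_r-a_r'u^r$ changes sign at some $u_0\in(0,1)$. Moreover,

$$\beta_r(p)=\int_0^1K_r(u)u^r(u^{p-r}-u_0^{p-r})\,du,\qquad \beta_r'(r)=\int_0^1K_r(u)u^r\log(u/u_0)\,du .$$

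Each integrand has constant sign. Taking $p=0$ shows that $K_r$ is positive on $(0,u_0)$, and the assertions follow.

(ii) By the normal equations, the coefficient of $Z_j$ is $k^{-1}(1-u_j)^m(a-a'u_j^r)$. The pair $(a,a')$ solves the nonsingular system that defines $(a_r,a_r')$, with integrals replaced by Riemann sums. The integrands have uniformly bounded variation, so the errors are $O(1/k)$. ∎

Let $B$ be a standard Brownian motion and put

$$G_r(s)=\frac1s\int_0^sK_r(v/s)\,dB(v),\qquad s>0 .$$

We write $K,\beta,G$ for the objects with $r=r_0$ in Case A, and with the given $r$ in Case B. For that value of $r$, set $c_K=\Gamma(m+1)(a_r'-a_r)$. For the Hill estimator, take $K=1$, $m=0$ and $c_K=1$. In all cases $\beta(q)\neq0$.

The limiting plot is

$$Y(s)=G(s)+s^q .$$

Let $\mathcal E=\operatorname{span}\{1,s^{r_0}\}$ in Case A and $\mathcal E=\operatorname{span}\{1\}$ in Case B, and let $\mathcal E^+=\mathcal E+\mathbb R s^q$. Both spaces are invariant under dilations. Unless stated otherwise, norms and distances are those of $L^2[1,2]$. For a function $f$ on $(0,\infty)$, define

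$$D_f(t)=\operatorname{dist}(f(t\,\cdot),\mathcal E),\qquad L_f(t)=e(0),$$

where $e$ is the projection of $f(t\,\cdot)$ on $\mathcal E$. By Lemma 7 below, the following variables are well defined:

$$\tau=\operatorname*{argmin}_{t>0}\{D_Y(t)+\nu t^{-1/2}\},\qquad \xi=L_Y(\tau),\qquad M=D_Y(\tau).$$

Finally, put

$$\alpha=\frac q{2q+1},\qquad b=b_2\beta(q),\qquad \kappa_n=\Big(\frac{\gamma n^q}{|b|}\Big)^{2/(2q+1)} .$$

In Case A, $\kappa_n$ has the order of the $k$ that balances bias and variance when $\rho$ is known.

**Theorem 2.** *Assume (H), in Case A or B. Let $\ell_n\to\infty$, $\ell_n=o(\kappa_n)$, $\kappa_n=o(N_n)$ and $N_n=o(n)$. Then*

$$\Big(\frac{\hat k}{\kappa_n},\ \operatorname{sgn}(b)\sqrt{\kappa_n}\,\frac{\hat\gamma-\gamma}{\gamma},\ \sqrt{\kappa_n}\,\frac{\hat M}{\gamma}\Big)\to_d(\tau,\xi,M).$$

*In Case A, also $\hat r\to_p-\rho$.*

The choices $\ell_n=\lceil\log n\rceil$ and $N_n=\lfloor n/\log n\rfloor$ always qualify. Thus $\hat\gamma$ converges at the rate $n^{-\alpha}$ without knowledge of $r_0,q,b_1$ or $b_2$.

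**Theorem 3.** *Define $\theta$ by*

$$\frac1\theta=\begin{cases}m+1+\alpha,&\nu=0,\\[2pt] \tfrac12+\alpha,&\nu>0.\end{cases}$$

*There are constants $0<c<C<\infty$ such that, for either sign and all large $x$,*

$$\exp(-Cx^\theta)\le\mathbb P(\pm\xi>x)\le\exp(-cx^\theta).$$

*Moreover, $\mathbb P\big(c\le x^{2-\theta}\tau\le C\ \big|\ |\xi|>x\big)\to1$ as $x\to\infty$.*

The last assertion says that large errors come from false plateaus, located at values of $k$ far below $\kappa_n$.

A reader of the plot sees the thickness of the plateau, so it is natural to measure the error in that unit. In this case we obtain the exact constant. Let

$$\sigma^2=\inf\Big\{\operatorname{Var}\int_1^2\varphi G:\ \varphi\in L^2[1,2],\ \int_1^2\varphi e=e(0)\text{ for all }e\in\mathcal E^+\Big\}. \tag{2}$$

**Theorem 4.** *Let $\nu=0$. Then $0<\sigma<\infty$ and, as $x\to\infty$,*

$$-\log\mathbb P(|\xi|>xM)\sim\frac{\log2}{2\sin\frac{\pi}{2m+2}}\Big(\frac{c_K\,x}{\sigma}\Big)^{1/(m+1)} .$$

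The proofs rest on four further lemmas. The letters $c,C$ denote positive constants that may change from line to line. We write

$$Ag(s)=\frac1s\int_0^sK(v/s)g(v)\,dv,\qquad A^*\varphi(v)=\int_v^\infty\frac{\varphi(s)}sK(v/s)\,ds .$$

Then $\int\varphi G=\int A^*\varphi\,dB$, and adding $\int_0^{\cdot} g$ to $B$ adds $Ag$ to $G$. Brownian scaling gives $\sqrt t\,G_r(t\,\cdot)=_dG_r$, jointly in $r$.

**Lemma 5.**

(i) For all $t,y>0$, $\ \mathbb P(\sup_{r\in\mathcal R}\sup_{s\ge t}|G_r(s)|>y)\le C\exp(-cy^2t)$.

(ii) Let $0<s_1<s_2$ and $0\ne\varphi\in L^2[s_1,s_2]$. Then $A^*\varphi$ does not vanish almost everywhere on $(s_1,s_2)$. The variable $\int\varphi G$ has positive conditional variance given $(G(s))_{s\le s_1}$, and also given $(G(s))_{s\ge s_2}$. The same holds for each $G_r$.

(iii) Put $d=2m+2$. For $a>1$ and any finite-dimensional subspace $\mathcal F$ of $L^2[1,a]$, as $\epsilon\to0$,

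$$-\log\mathbb P\big(\operatorname{dist}_{L^2[1,a]}(G,\mathcal F)\le\epsilon\big)\sim\varkappa_a\,\epsilon^{-2/(d-1)},\qquad \varkappa_a=\frac{d-1}2\Big(\frac{c_K^{2/d}\log a}{d\sin(\pi/d)}\Big)^{d/(d-1)} .$$

*Proof.* (i) Write $K_r(v)=\mu_r([v,1])$, where the signed measures $\mu_r$ on $(0,1]$ have uniformly bounded total variation. Then

$$G_r(s)=s^{-1}\int B(sv)\,\mu_r(dv). \tag{3}$$

Hence $G_r(s)$ is jointly continuous and is bounded by $Cs^{-1}\sup_{v\le s}|B(v)|$. The same bound holds for $\partial_rG_r(s)$, because $\partial_rK_r$ also has uniformly bounded variation. Now sum the Brownian maximal inequality over the blocks $[2^it,2^{i+1}t]$.

(ii) For $0<w<\log(s_2/s_1)$,

$$A^*\varphi(s_2\mathrm e^{-w})=\int_0^w\varphi(s_2\mathrm e^{-w'})K(\mathrm e^{-(w-w')})\,dw' .$$

By the convolution theorem of Titchmarsh (1926), if such a convolution vanishes on an initial interval and one factor has $0$ in its support, then the other factor vanishes on that interval. This proves the first assertion. The conditional variance given the past is at least $\int_{s_1}^{s_2}(A^*\varphi)^2>0$.

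The real Gaussian process $\tilde G(w)=\mathrm e^{w/2}G(\mathrm e^w)$ is stationary, and hence reversible. Therefore $s^{-1}G(1/s)$ has the same law as $G$, which gives the assertion for the future.

(iii) The spectral density of $\tilde G$ is $(2\pi)^{-1}|\int_0^1K(u)u^{-1/2+i\omega}du|^2$. The integral is a linear combination of beta functions, so Stirling's formula shows that the density is asymptotic to $(2\pi)^{-1}c_K^2|\omega|^{-d}$.

For such a density, the covariance operator on $L^2[0,T]$ has eigenvalues $\lambda_j\sim c_K^2(T/\pi)^dj^{-d}$ (Lifshits and Nazarov, 2018, Lemma 4.1). The map $G\mapsto\tilde G$ is an isometry from $L^2[1,a]$ to $L^2[0,\log a]$. By interlacing, projection off $\mathcal F$ preserves the eigenvalue asymptotics.

Finally, a centred Gaussian vector $W$ with eigenvalues $\lambda_j\sim C_*j^{-d}$ satisfies

$$-\log\mathbb P(\|W\|\le\epsilon)\sim\frac{d-1}2\Big(\frac{\pi}{d\sin(\pi/d)}\Big)^{d/(d-1)}\Big(\frac{C_*}{\epsilon^2}\Big)^{1/(d-1)},$$

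by formula (2.11) of the same paper. ∎

**Lemma 6.**

(i) For all $\epsilon>0$, $\ \mathbb P(\inf_{r\in\mathcal R}\inf_{1\le t\le1.1}D_{G_r}(t)\le\epsilon)\le C\sqrt\epsilon$.

(ii) Let $h$ be deterministic and continuous, and let $t,y,T>0$. Given $(G(s))_{t\le s\le2t}$, the conditional probability that $D_{G+h}(t')\le y$ for some $t'\in(0,T]\setminus[2t/3,3t/2]$ is at most $Cy\sqrt T$. The constant does not depend on $h$ or $t$.

(iii) Let $e\in\mathcal E$ and $t'\in[2t/3,3t/2]$. If $\|f(t\,\cdot)-e\|\le y$ and $D_f(t')\le y$, then $|L_f(t')-e(0)|\le Cy$.

*Proof.* (i) We may take $\epsilon<1$. Choose linearly independent $\varphi_1,\varphi_2\in L^2[1.5,2]$ orthogonal to $\mathcal E$, and put $V(r)=(\int\varphi_iG_r)_{i=1,2}$. By Lemma 5(ii) and compactness, the densities of the vectors $V(r)$ are uniformly bounded. The event in question implies $|V(r)|\le C\epsilon$ for some $r$. This settles Case B.

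In Case A, Markov's inequality gives $\sup_r|V'(r)|\le\epsilon^{-1/2}$ outside an event of probability $C\sqrt\epsilon$. Then $|V|\le C\epsilon$ at some point of a grid of mesh $\epsilon^{3/2}$. This has probability at most $C\epsilon^{-3/2}\epsilon^2$.

(ii) Cover the set of $t'$ by blocks $[t_i,1.1t_i]$, where the $t_i\le T$ form two geometric sequences, one in $[3t/2,\infty)$ and one in $(0,2t/3]$. Fix a nonzero $\varphi$ orthogonal to $\mathcal E$, supported in $[1.5,2]$ for the first sequence and in $[1.1,1.5]$ for the second.

If $D_{G+h}(t')\le y$ at some point of block $i$, then $|\int\varphi(s)(G+h)(t_is)\,ds|\le Cy$. The interval $[t,2t]$ lies on one side of the support of $\varphi(\cdot/t_i)$. By Lemma 5(ii) and scaling, the integral is conditionally normal with variance at least $c/t_i$. The conditional probability is therefore at most $\sum_iCy\sqrt{t_i}\le Cy\sqrt T$.

(iii) Both windows contain $[s_0,4s_0/3]$, where $s_0=\max(t,t')$. After rescaling by $s_0$, the two approximations to $f$ are elements of $\mathcal E$ within $Cy$ of each other in $L^2[1,4/3]$. Since $\mathcal E$ is finite-dimensional, their constant terms differ by at most $Cy$. ∎

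**Lemma 7.** Almost surely, $\tau$ exists and is unique, and $M>0$. For all $u\ge1$,

$$\mathbb P\big(cu^{1-2/\theta}\le\tau\le Cu^{1/(2q+1)}\big)\ge1-C\exp(-cu). \tag{4}$$

*Proof.* Let $2c_1=\operatorname{dist}(s^q,\mathcal E)>0$. Lemma 5(i) gives

$$\mathbb P\Big(\inf_{t'\ge t}D_Y(t')\le c_1t^q\Big)\le C\exp(-ct^{2q+1}). \tag{5}$$

If $D_Y(t')\le y$ for some $t'\in[t_i/1.1,t_i]$, then $G(t_i\,\cdot)$ is within $y$ of $\mathcal E^+$ in $L^2[1,1.8]$. Applying Lemma 5(iii) and summing over $t_i=1.1^{-i}t$, we obtain

$$\mathbb P\Big(\inf_{t'\le t}D_Y(t')\le y\Big)\le C\exp\{-c(y\sqrt t)^{-2/(2m+1)}\}. \tag{6}$$

Thus the continuous function $D_Y$ tends to infinity at $0$ and at $\infty$, and a minimiser exists.

Evaluating the criterion at $t=u^{1/(2q+1)}$ shows that its minimum is at most $Cu^\alpha$, outside an event of probability $C\exp(-cu)$. The upper limit in (4) now follows from (5). The lower limit follows from (6) if $\nu=0$, and from $\nu\tau^{-1/2}\le Cu^\alpha$ if $\nu>0$.

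By Lemma 5(ii), applied on intervals with rational endpoints to test functions orthogonal to $\mathcal E$,

$$\text{almost surely, }Y\text{ does not agree with an element of }\mathcal E\text{ on any interval.} \tag{7}$$

In particular $M>0$.

For uniqueness, let $I$ and $J$ be compact intervals with $\max I<\min J$. Let $\Phi_I$ and $\Phi_J$ be the minima of the criterion over them. It suffices to show that $\mathbb P(\Phi_I=\Phi_J)=0$.

Put $a=2\max I$, take a unit vector $g\in L^2(a,\infty)$, and write $Y=Y'+\zeta Ag$, where $\zeta=\int g\,dB$ is independent of $Y'$. Since $Ag=0$ on $(0,a]$, the value $\Phi_I$ depends only on $Y'$. Fix $Y'$ and consider the set

$$\mathcal Z=\{z:\Phi_J(Y'+zAg)=\Phi_I\}.$$

As for any subset of $\mathbb R$, all but countably many points of $\mathcal Z$ are limits of $\mathcal Z$ from both sides. Let $z$ be such a point, and let $t\in J$ be any minimiser for $Y'+zAg$. On $\mathcal Z$, the quadratic $z'\mapsto D_{Y'+z'Ag}(t)^2$ is at least its value at $z$. Its derivative at $z$ therefore vanishes.

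The law of $\zeta$ has no atoms. Hence, almost surely on $\{\Phi_I=\Phi_J\}$, every minimiser $t\in J$ satisfies $\int\varphi\,Ag=0$, where $\varphi$ is the residual of $Y$ from $\mathcal E$ on $[t,2t]$. Let $g$ run through an orthonormal basis of $L^2(a,\infty)$. Then $A^*\varphi=0$ on $(a,2t)$, so $\varphi=0$ on $(\max(a,t),2t)$ by Lemma 5(ii). This contradicts (7). ∎

**Lemma 8.** Assume (H) and $N_n=o(n)$. There are $\delta>0$ and versions of the order statistics and of $B$ such that, uniformly in $r\in\mathcal R$ and $2\le s\le2N_n$,

$$\hat\gamma_{\lceil s\rceil}(r)=\gamma+\gamma G_r(s)+b_1\beta_r(r_0)\Big(\frac sn\Big)^{r_0}+\{b_2\beta_r(q)+o_p(1)\}\Big(\frac sn\Big)^q+O_p(s^{-1/2-\delta}).$$

*Proof.* By Rényi's representation, we may take $X_{n-j+1,n}=U(\exp T_j)$, where $T_j=\sum_{i=j}^nE_i/i$ and the $E_i$ are independent standard exponentials. By Komlós et al. (1976), we may also assume that

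$$\sum_{i\le k}(E_i-1)=B(k)+O(\log(k+1))\quad\text{almost surely}.$$

The implied constants below are random, but do not depend on $n$, $k$ or $r$. Partial summation gives

$$\exp(-T_j)=(j/n)\{1+O(j^{-1/2}\log(j+1))\}.$$

By the mean value theorem, a term $-x^{-p}/p$ in $\log U(x)$ contributes $E_j(j/n)^p\{1+O(j^{-1/2}\log(j+1))\}$ to $Z_j$. Its contribution to $\sum_{j\le k}Z_j$ is therefore

$$\sum_{j\le k}(j/n)^p+O\big((k/n)^p\sqrt k\log(k+1)\big).$$

Write the remainder in (H) as $\eta(\log x)$. It contributes $\sum_{j\le k}\{\eta(T_j)-\eta(T_{k+1})\}=o(k(k/n)^q)$, uniformly in $k\le2N_n$. Hence

$$\Big|\sum_{j\le k}Z_j-\int_0^k\{\gamma+b_1(v/n)^{r_0}+b_2(v/n)^q\}\,dv-\gamma B(k)\Big|\le R_k,$$

where $R_k=O(\log(k+1))\{1+\sqrt k(k/n)^{r_0}\}+o(1)\,k(k/n)^q$ can be taken increasing in $k$.

By Lemma 1(ii) and the nonnegativity of the $Z_j$,

$$\hat\gamma_k(r)=\frac1k\int\sum_{j\le\min\{k,(k+1)v\}}Z_j\ \mu_r(dv)+O(1/k).$$

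Take $k=\lceil s\rceil$. Increments of $B$ over bounded distances in $[0,k+1]$ are $O(\log(k+1))$. Using (3), we obtain the stated main terms with error $O(R_k/k)$.

It remains to bound $k^{-1/2}(k/n)^{r_0}\log(k+1)$. Fix $\alpha'\in(2\alpha,1)$. For $k\le n^{\alpha'}$ this term is $O(k^{-1/2-\delta})$ if $\delta$ is small. For $k>n^{\alpha'}$ it is $o((k/n)^q)$. ∎

*Remark.* For deterministic intermediate $k=O(\kappa_n)$, Lemma 8 gives the asymptotic variance $\gamma^2\int K^2$. For $m=1$ and $\rho=-1$ this equals $24\gamma^2/5$, which corrects the value $4\gamma^2/3$ stated by Ocran et al. The fluctuation of the fitted slope is of order $k^{-1/2}$ and cannot be neglected.

**Proof of Theorem 2.** Write $\kappa=\kappa_n$ and

$$Y_n(s,r)=\operatorname{sgn}(b)\sqrt\kappa\,\{\hat\gamma_{\lceil\kappa s\rceil}(r)-\gamma\}/\gamma .$$

Replace $B$ by the Brownian motion $\operatorname{sgn}(b)\kappa^{-1/2}B(\kappa\,\cdot)$. Lemma 8 becomes

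$$Y_n(s,r)=G_r(s)+v_n(r)s^{r_0}+\{\lambda(r)+o_p(1)\}s^q+O_p(\kappa^{-\delta}s^{-1/2-\delta}), \tag{8}$$

where $\lambda(r)=\beta_r(q)/\beta(q)$. In Case B, $v_n=0$. In Case A, $v_n(r)=V_n\beta_r(r_0)$ with $|V_n|\asymp(\kappa/n)^{r_0-q}\to\infty$.

With $t=k/\kappa$, the criterion (1) is proportional to

$$Q_n(t,r)=\operatorname{dist}(Y_n(t\,\cdot,r),\mathbb R)+\nu_nt^{-1/2},\qquad 0\le\nu_n\to_p\nu .$$

Taking $t$ near $1$, and $r=r_0$ in Case A, shows that $\min Q_n=O_p(1)$. Put $\hat t=\hat k/\kappa$.

*Small windows.* Fix $R$ and let $\eta\le1$. By (8), outside an event of arbitrarily small probability, the inequalities $t\le\eta$ and $Q_n(t,r)\le R$ imply

$$\sqrt t\,D_{G_r}(t)\le C\{\sqrt t+(\kappa t)^{-\delta}\},$$

with $C$ independent of $\eta$. Apply Lemma 6(i) on geometric blocks covering $[\ell_n/\kappa,\eta]$. The probability that this inequality holds somewhere is at most $C(\eta^{1/4}+\ell_n^{-\delta/2})$. Hence $1/\hat t=O_p(1)$.

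*Large windows.* In Case A, $|V_n|t^{r_0}\ge t^q$ for all $t\le N_n/\kappa$ when $n$ is large. Also, $|\beta_r(r_0)|+|\lambda(r)|$ is bounded away from zero on $\mathcal R$, by Lemma 1(i). The functions $1,s^{r_0},s^q$ are linearly independent. So in both cases (8) gives, uniformly in $r$ and in admissible $t\ge\eta$,

$$Q_n(t,r)\ge c|v_n(r)|t^{r_0}+(c-o_p(1))t^q-O_p(1).$$

Therefore $\hat t=O_p(1)$ and $v_n(\hat r)=O_p(1)$. In Case A it follows that $\beta_{\hat r}(r_0)\to_p0$, and hence $\hat r\to_pr_0$.

*Identification of the limit.* Put

$$Q(t,v)=\operatorname{dist}\big(Y(t\,\cdot)+v(t\,\cdot)^{r_0},\mathbb R\big)+\nu t^{-1/2},$$

where $v\in\mathbb R$ in Case A and $v=0$ in Case B. For each $t$, the minimum over $v$ is $D_Y(t)+\nu t^{-1/2}$. It is attained at a unique $v$, and there the mean of $Y(t\,\cdot)+v(t\,\cdot)^{r_0}$ is $L_Y(t)$. By Lemma 7, $Q$ has a unique minimiser.

In Case A, $\beta_r(r_0)$ changes sign at $r=r_0$. Each fixed $v$ is therefore equal to $v_n(r_n)$ for large $n$, for some $r_n\to r_0$. Consider any subsequential limit in law of $(B,\hat t,v_n(\hat r))$. By (8) and the minimality of $(\hat t,\hat r)$, it satisfies $Q(t^*,v^*)\le Q(t,v)$ for all rational admissible $(t,v)$. Thus $(t^*,v^*)$ is the minimiser of $Q$. The joint convergence of the window mean and standard deviation follows from (8). ∎

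**Proof of Theorem 3.** *Upper bound.* We have $|\xi|\le C\sup_{s\ge\tau}|G(s)|+C\tau^q$. By (4) and Lemma 5(i), this is at most $Cu^{1/\theta}$ outside an event of probability $C\exp(-cu)$.

*Lower bound.* We construct a shift that raises an early window and makes all later windows uneven. For large $u$, put

$$x=u^{1/\theta},\qquad y=u^\alpha,\qquad t=u^{1-2/\theta},\qquad S=(Ry)^{1/q},$$

where the constant $R$ will be chosen last. Then $x^2t=u$, $S^{2q+1}\asymp u$, $t\to0$ and $y=o(x)$. With a small constant $\epsilon_0$, define

$$g_0(v)=\epsilon_0S^q(v/S)^{-1/4}\mathbf 1_{(0,S)}(v),\qquad g=\pm2x\mathbf 1_{(0,2t)}+g_0\mathbf 1_{(2t,\infty)},\qquad h=Ag+s^q .$$

Then $\int g^2\le Cu$, and $h=\pm2x+s^q$ on $(0,2t]$. We claim that, for large $u$,

$$D_h(t')\ge cRy\qquad\text{for all }t'\ge3t/2, \tag{9}$$

with $c$ independent of $R$.

Let $h_0=Ag_0+s^q$. On $(0,S)$ we have $Ag_0=\epsilon_0\beta(-1/4)S^q(s/S)^{-1/4}$, where $\beta(-1/4)>0$ and $s^{-1/4}\notin\mathcal E^+$. Hence $D_{h_0}(t')\ge cS^q$ for $t'\le S/2$. For $s\ge S/2$ we have $|Ag_0(s)|\le C\epsilon_0S^q$, so the term $s^q$ gives the same bound for $t'\ge S/2$ if $\epsilon_0$ is small.

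Next, for $s\ge t$,

$$h(s)-h_0(s)=\pm2x\,\psi(s/t)+O(S^{q+1/4}t^{3/4}/s),\qquad \psi(s)=\int_0^{\min(1,2/s)}K .$$

The remainder is $o(xt/s)$ as $u\to\infty$. Therefore

$$D_h(t')\ge cRy-Cxt/t',\qquad t'\ge3t/2. \tag{10}$$

The function $\psi$ is analytic on $(2,\infty)$, and $\psi(s)\sim2K(0)/s$ with $K(0)>0$. So it agrees with no element of $\mathcal E^{++}=\mathcal E^++\mathbb Rs^{-1/4}$ on any subinterval of $(2,\infty)$. Since also $1/s\notin\mathcal E^{++}$, we get $\operatorname{dist}(\psi(w\,\cdot),\mathcal E^{++})\ge c/w$ for $w\ge3/2$.

For $3t/2\le t'\le S/2$ we have $h_0(t'\cdot)\in\mathcal E^{++}$, so $D_h(t')\ge cxt/t'$. Together with (10), this gives (9) in that range. For $t'\ge S/2$ we have $xt/t'=o(y)$, and (10) suffices. This proves (9).

Suppose that $\nu=0$, so that $y\sqrt t=u^{-m-1/2}$. By Lemma 5(iii), the event $\mathcal A=\{\|G(t\,\cdot)\|\le y\}$ has probability at least $\exp(-Cu)$. On $\mathcal A$, the function $(G+h)(t\,\cdot)$ is within $2y$ of the constant $\pm2x$.

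Put $T=\eta/y^2$, with $\eta$ so small that the bound of Lemma 6(ii), at level $2y$, is at most $1/4$. Choose $R_0$ such that

$$\mathbb P\Big(\sup_{s\ge T}|G(s)|\le R_0y\Big)\ge3/4 . \tag{11}$$

Symmetric convex events are positively correlated under a centred Gaussian law (Royen, 2014), so (11) also holds conditionally on $\mathcal A$. For large $R$, (9) and the event in (11) give $D_{G+h}>2y$ on $[T,\infty)$.

Hence, with probability at least $\mathbb P(\mathcal A)/2$, the minimiser of $D_{G+h}$ lies in $[2t/3,3t/2]$. Its level is $\pm2x+O(y)$, by Lemma 6(iii).

Suppose instead that $\nu>0$, so that $y\sqrt t=1$. With probability at least $3/4$ we have $\|G(t\,\cdot)\|\le Cy$. The penalised criterion of $G+h$ at $t$ is then at most $R_1y$, with $R_1$ independent of $R$. Put $T=\eta t$, with $\eta<1$ and $\nu/\sqrt\eta>R_1$. The penalty excludes $t'\le T$. Choose $R_0$ as in (11), and then $R$ so large that (9) excludes $t'\ge3t/2$.

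Thus, with probability at least $1/2$, the minimiser lies in $[T,3t/2]$ and has level $\pm2x+O(y)$. The statement about the level is immediate on $[T,t]$, and follows from Lemma 6(iii) on $[t,3t/2]$.

In both cases $G+h=Y+Ag$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for any measurable set of paths $\mathcal B$,

$$\mathbb P(Y\in\mathcal B)\ge\mathbb P(Y+Ag\in\mathcal B)^2\exp\Big(-\int g^2\Big).$$

Therefore $\mathbb P(\pm\xi>x)\ge\exp(-Cu)$, as required.

*Location of the plateau.* Apply (4) with $u=R_2x^\theta$, where $R_2$ is so large that the exceptional probability is $o(\mathbb P(|\xi|>x))$. Outside the exceptional event, $\tau\ge cx^{\theta-2}$ and $\tau^q=o(x)$. If also $|\xi|>x$ and $\tau>R_3x^{\theta-2}$, then $\sup_{s\ge R_3x^{\theta-2}}|G(s)|\ge cx$. By Lemma 5(i) this has probability at most $C\exp(-cR_3x^\theta)$, which is again negligible for large $R_3$. ∎

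**Proof of Theorem 4.** Let $H$ be the Cameron–Martin space of $G$ on $[1,2]$, which consists of the restrictions of the functions $Ag$, $g\in L^2(0,2)$. It contains $\mathcal E^+$, because $A(v^p)=\beta(p)s^p$ and, in Case A, $A(v^{r_0}\log v)=\beta'(r_0)s^{r_0}$.

The functionals $f\mapsto\int\varphi f$ are dense in the dual of $H$, and their squared norms are $\operatorname{Var}\int\varphi G$. There are only finitely many constraints in (2), so $\sigma$ is the norm of $e\mapsto e(0)$ on $(\mathcal E^+,\|\cdot\|_H)$. That is,

$$1/\sigma=\min\{\|f\|_H:\ f\in\mathcal E^+,\ f(0)=1\}\in(0,\infty). \tag{12}$$

We shall also use the following consequence of the weighted arithmetic–geometric mean inequality. For any $\bar\sigma>0$,

$$\min_{z>0}\Big\{\frac{z^2}{2\bar\sigma^2}+\varkappa_a\Big(\frac zx\Big)^{-2/(d-1)}\Big\}=\frac{\log a}{2\sin(\pi/d)}\Big(\frac{c_Kx}{\bar\sigma}\Big)^{2/d}, \tag{13}$$

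and the minimiser is a constant multiple of $x^{1/d}$.

*Upper bound.* Choose $a<2$ and a function $\varphi$, supported in $[1,a]$, that satisfies the constraints in (2). Put $\zeta=\int\varphi G$ and $\sigma_1^2=\operatorname{Var}\zeta$. By truncation and a finite-dimensional correction, $(a,\sigma_1)$ can be made arbitrarily close to $(2,\sigma)$.

By (4) with $u=x^2$, we may discard the event $\tau\notin[x^{-C},x^C]$. Cover that interval by $O(\log x)$ blocks $[at_i/2,t_i]$. Every window that starts in block $i$ contains $[t_i,at_i]$. By scaling, the probability that $\tau$ lies in a given block and $|\xi|>xM$ is at most

$$\mathbb P\big(\|G-e\|_{L^2[1,a]}\le|e(0)|/x\ \text{ for some }e\in\mathcal E^+\big). \tag{14}$$

On this event $|\zeta-e(0)|\le\|\varphi\|\,|e(0)|/x$. Hence $|e(0)|/x\le|\zeta|/x'$, where $x'=x-\|\varphi\|$.

Let $\mathcal F$ be spanned by $\mathcal E^+$ and the function $s\mapsto\operatorname{Cov}(G(s),\zeta)$. The distance from $G$ to $\mathcal F$ is independent of $\zeta$. Thus (14) is at most

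$$\sum_{j\ge1}\mathbb P(|\zeta|\ge j-1)\ \mathbb P\big(\operatorname{dist}_{L^2[1,a]}(G,\mathcal F)\le j/x'\big).$$

The terms with $j>x^{3/4}$ sum to $O(\exp(-cx^{3/2}))$, which is negligible because $2/d\le1$. Lemma 5(iii) applies uniformly to the other terms. The negative logarithm of the sum is therefore at least $1-o(1)$ times (13), with $\bar\sigma=\sigma_1$. Now let $(a,\sigma_1)\to(2,\sigma)$.

*Lower bound.* By (12), we can choose $f=e-\mu s^q$, with $e\in\mathcal E$, $e(0)=1$ and $\mu\ne0$, such that $\sigma_2=1/\|f\|_H$ is arbitrarily close to $\sigma$. Let $|z|$ be the minimiser in (13) for $a=2$ and $\bar\sigma=\sigma_2$, and give $z$ the sign of $\mu$. With $C_0$ larger than the constant in Lemma 6(iii), define

$$t^{q+1/2}=z\mu,\qquad \epsilon=\frac{|z|}{x+C_0},\qquad y=\frac\epsilon{\sqrt t},\qquad T=\frac t\epsilon .$$

Note that $\epsilon\to0$ and $t\to\infty$. Consider the event

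$$\mathcal A=\{\|\sqrt t\,G(t\,\cdot)-zf\|\le\epsilon\}=\{\|Y(t\,\cdot)-zt^{-1/2}e\|\le y\}.$$

By the Cameron–Martin formula and the symmetry of a centred ball,

$$\mathbb P(\mathcal A)\ge\exp\{-z^2/(2\sigma_2^2)\}\ \mathbb P(\|G\|\le\epsilon).$$

So $-\log\mathbb P(\mathcal A)$ is at most $1+o(1)$ times (13), with $a=2$ and $\bar\sigma=\sigma_2$.

On $\mathcal A$ we have $M\le y$. By Lemma 6(ii), the conditional probability that $\tau\in(0,T]\setminus[2t/3,3t/2]$ is at most $C\sqrt\epsilon\to0$. By (5),

$$\mathbb P(\mathcal A,\ \tau>T)\le C\exp(-cz^2\epsilon^{-2q-1})=o(\mathbb P(\mathcal A)).$$

On the rest of $\mathcal A$, Lemma 6(iii) gives $|\xi|\ge|z|t^{-1/2}-Cy>xy\ge xM$. Hence $\mathbb P(|\xi|>xM)\ge(1-o(1))\mathbb P(\mathcal A)$. Letting $\sigma_2\to\sigma$ completes the proof. ∎

## 3. Results and Discussion

### 3.1 The Burr and Fréchet distributions

Expanding $\log U$ shows that two of the three families simulated by Ocran et al. satisfy (H).

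* For the Burr distribution with $1-F(x)=(1+x^{a})^{-\lambda}$, we have $r_0=1/\lambda$, $q=2r_0$ and $b_1=b_2=\gamma$.
* For the Fréchet distribution, we have $r_0=1$, $q=2$, $b_1=\gamma/2$ and $b_2=5\gamma/12$.

The third family, the log-gamma, has $\rho=0$ and is not covered.

When $\rho=-1$ the constants can be computed by hand. The Hill plot falls under Case B with $q=1$, and LS and WLS fall under Case A with $q=2$. The three kernels are $1$, $4-6u$ and $6(1-u)(1-2u)$. Up to the factor $1/(2\pi)$, the spectral densities of $\tilde G$ are

$$\frac1{\omega^2+1/4},\qquad\frac4{\omega^2+1/4},\qquad\frac{36}{(\omega^2+1/4)(\omega^2+25/4)} .$$

These belong to continuous-time autoregressions of orders one, one and two. Put $I_{ij}=(2^{i+j+1}-1)/(i+j+1)$. For the Hill plot,

$$\langle s^i,s^j\rangle_H=1+(i+1)(j+1)I_{ij},$$

and for LS the inner product is one quarter of this. For WLS,

$$36\langle s^i,s^j\rangle_H=\tfrac{15}2+6(i+\tfrac12)(j+\tfrac12)+(i+1)(i+3)(j+1)(j+3)I_{ij}.$$

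By (12), $\sigma^2$ is the first diagonal entry of the inverse Gram matrix, with $0\le i,j\le q$. This gives Table 1.

**Table 1.** The plateau estimator for the Fréchet distribution and for the Burr distribution with $\lambda=1$.

| Plot | Rate | $\theta$ for $\nu=0$ | $\theta$ for $\nu>0$ | $c_K$ | $\sigma^2$ | Exponent in Theorem 4 |
|---|---|---|---|---|---|---|
| Hill | $n^{-1/3}$ | $3/4$ | $6/5$ | $1$ | $31/14$ | $0.233\,x$ |
| LS | $n^{-2/5}$ | $5/7$ | $10/9$ | $2$ | $4162/97$ | $0.106\,x$ |
| WLS | $n^{-2/5}$ | $5/12$ | $10/9$ | $6$ | $279/14$ | $0.568\sqrt x$ |

### 3.2 Practical implications

LS and WLS attain the same rate, but the linear weight lowers the tail exponent from $5/7$ to $5/12$. Lemma 5(iii) explains why. Pure noise stays within $\epsilon$ of a constant with probability about $\exp(-c\epsilon^{-2})$ on an LS plot, and about $\exp(-c\epsilon^{-2/3})$ on a WLS plot. A very flat stretch is therefore much easier to produce by chance on the smoother graph.

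The law of $\xi/M$ does not involve $\gamma$, $b_1$ or $b_2$. By Theorems 2 and 4, an interval $\hat\gamma\pm x\hat M$ with small asymptotic non-coverage probability $p$ requires $x$ of order $(\log(1/p))^{m+1}$. The linear weight thus costs one extra power of $\log(1/p)$.

These conclusions have three limits.

* The theorems concern a fixed $F$. They do not conflict with the iterated-logarithm loss in uniform adaptation (Carpentier and Kim, 2015).
* The tail results let $n\to\infty$ first and then $x\to\infty$. They do not rank the estimators by mean squared error or at moderate confidence levels.
* Theorem 3 gives the exact exponent, but not the leading constant.

## 4. Conclusion

Choosing both the threshold and the second-order parameter by flatness gives an estimator of the EVI that converges at the oracle third-order rate. Its limiting error has no exponential moment, because noise occasionally creates a plateau at a small value of $k$. A weight that vanishes to order $m$ at the threshold adds exactly $m$ to the reciprocal of the tail exponent. Adding any fixed positive multiple of $k^{-1/2}$ to the flatness criterion preserves the rate and removes this dependence on $m$. The choice of $m$ and $\nu$ that minimises the limiting mean squared error remains open.

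### Data Availability

No data were used in this study.
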